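\documentclass[10pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=100pt,hmargin=60pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}^{d-1}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\setcounter{tocdepth}{1}

\title{Best-case rate of deterministic bounds for quantiles of a Lipschitz function}
\author{Claude}
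\date{Autonomous unpublished manuscript}

\begin{abstract}
This article studies how narrow a guaranteed interval for a quantile of $f(X)$ can be after $N$ calls to $f$. The law of $X$ is known, and $f:[0,1]^d\to\R$, $d\ge2$, is known to be $L$-Lipschitz for the Euclidean norm. Under a level set assumption, Gu and Rey obtain the width $\mathcal O(N^{-1/(d-1)})$, which is optimal in the worst case. We study the best case. Suppose that $X$ is supported on a convex body, with a density bounded above and below. We prove that, for \emph{every} $L$-Lipschitz function and every choice of the points, the width is at least $cLN^{-2/\lfloor d/2\rfloor}$. This exponent is sharp in every dimension: it is attained by the distance to a sphere of intermediate dimension, for $X$ supported in an explicit subcube. On this example, an algorithm which is not told the function attains it up to a logarithm. For the uniform law on the whole cube, we prove sharpness when $d=2$.
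\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $d\ge2$, let $X$ be a random variable with known law on $\Omega:=[0,1]^d$, and let $f:\Omega\to\R$ be $L$-Lipschitz for the Euclidean norm, with $L$ known. Given $\alpha\in(0,1)$ and a budget of $N$ calls to $f$, one wants an interval which is certain to contain
\[
q_\alpha(f,X):=\inf\{t\in\R,\ \PP(f(X)\le t)\ge\alpha\}.
\]
Gu and Rey \cite{GR} construct such an interval, of width $\mathcal O(N^{-1/(d-1)})$ under a level set assumption. They also prove that this rate is optimal. Their lower bound is a worst-case statement: it builds one difficult function for each set of points. It leaves open how much better an algorithm can do on a favourable function.

We answer this question for laws supported on a convex body, with a density bounded above and below. Throughout the article,
\[
k:=\lfloor d/2\rfloor .
\]
Our main result, Theorem \ref{th:lower}, states that the width is always at least $cLN^{-2/k}$. The constant $c>0$ depends neither on $f$ nor on the points, and no level set assumption is needed. Conversely, Proposition \ref{prop:example} gives a function for which the width $CN^{-2/k}$ is achieved when $X$ is supported in a certain subcube of $\Omega$. Over this class of laws, the exponent of \cite{GR} can therefore be multiplied by $4$ when $d$ is odd and by $4(d-1)/d$ when $d$ is even, and never by more.

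The algorithm of \cite{GR} descends from the subdivision methods of Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} for minima, and of Bernard, Cohen, Guyader and Malrieu \cite{BCGM} for failure probabilities. The lower bounds of \cite{BCGM} are also of worst-case type. The closest results that hold function by function concern the certification of a maximum. They are due to Bachoc, Cesari and Gerchinovitz \cite{BCG} and were sharpened by Zhao \cite{Zhao}. For exact evaluations in dimension $d\ge2$, they require the slope of $f$ to stay below $L$ by a margin, at least near the maximizers. Some such condition is necessary there, since two calls may certify a maximum when the constant $L$ is attained \cite[Proposition 3]{BCG}. For quantiles, the same margin forces the rate $N^{-1/(d-1)}$ by a simple covering argument (Remark \ref{rem:slack}). The difficulty lies in the functions which attain $L$, and we are not aware of an earlier sharp bound that covers them.

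The exponent has a geometric origin. A call at $z$ shows that $f$ is below, or above, a given level on a ball centered at $z$. Bounding a quantile thus amounts to squeezing a hypersurface between two unions of balls. To reach the accuracy $w$, the balls on one side must be spaced by about $\sqrt w$ along each principal direction, except in the directions where they osculate the hypersurface. The two sides cannot both osculate in the same direction. Hence one side pays for at least $\lceil (d-1)/2\rceil=k$ directions, and needs about $w^{-k/2}$ balls. The extremal hypersurfaces are the cyclides of Dupin, whose two focal sets are both of low dimension (see \cite{CR}).

This picture is only a guide, because the hypersurface need not be smooth and the radii may vary over all scales. In the proof, we smooth the two Lipschitz envelopes of the data at a scale chosen point by point, and we show that their level sets have nearly the same curvatures. We then count the calls with a normal-map volume argument of the kind introduced by Heintze and Karcher \cite{HK}. Two other classical ideas are used. The envelopes go back to McShane \cite{McS} and are standard in optimal recovery \cite{Suk}. Segments along which a Lipschitz function has maximal slope, and the regularity they impose, are familiar from optimal transport \cite{EGa}.

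Section \ref{sec:algo} introduces the envelopes and gives an algorithm which is fast on a class of ruled functions (Theorem \ref{th:upper}). Section \ref{sec:opt} proves the lower bound and transfers it to means and failure probabilities. Section \ref{sec:ill} contains the examples and describes what remains open.

\section{Computation of quantile for ruled functions}\label{sec:algo}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\lambda$ for the Lebesgue measure and $\mu$ for the law of $X$. We refer to the following assumptions.
\begin{enumerate}
\item\label{hyp:lip} For all $x,y\in\Omega$, $|f(x)-f(y)|\le L|x-y|$.
\item\label{hyp:level} There is a finite $M$ such that $\lambda(x\in\Omega,\ |f(x)-q_\alpha(f,X)|\le\delta)\le M\delta$ for all $\delta>0$.
\item\label{hyp:law} There are a convex body $K\subset\Omega$ and constants $0<p_-\le p_+$ such that $X$ has a density $p$ with $p_-\mathbf 1_K\le p\le p_+\mathbf 1_K$.
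\end{enumerate}
A convex body is a compact convex set with nonempty interior. Assumptions (\ref{hyp:lip}) and (\ref{hyp:level}) form the framework of \cite{GR}. As in that article, algorithms are not given $M$, and only the calls to $f$ are counted.

\subsection{Preliminaries}
For a finite nonempty set $S\subset\Omega$ and $x\in\R^d$, we define the envelopes
\[
u(x):=\min_{z\in S}\big(f(z)+L|x-z|\big),\qquad \ell(x):=\max_{z\in S}\big(f(z)-L|x-z|\big),
\]
and the width
\[
w_\alpha(f,S):=q_\alpha(u,X)-q_\alpha(\ell,X).
\]
This is the length of the best interval that can be deduced from the values of $f$ on $S$.

\begin{lem}\label{lem:env}
Assume (\ref{hyp:lip}). The functions $u$ and $\ell$ are $L$-Lipschitz, $\ell\le u$ on $\R^d$, and
\[
q_\alpha(f,X)\in I:=[q_\alpha(\ell,X),q_\alpha(u,X)].
\]
Consider a deterministic, possibly adaptive, algorithm whose output interval contains the quantile for all functions satisfying (\ref{hyp:lip}) and (\ref{hyp:level}). If $S$ is the set of points at which it calls $f$, then its output contains $I$.
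\end{lem}

\begin{proof}
The first assertions follow from (\ref{hyp:lip}) and the triangle inequality, which also give $\ell\le f\le u$ on $\Omega$, with equality on $S$. For any $t$, the set $\{|u-t|\le\delta\}$ is covered by $\operatorname{Card}(S)$ spherical shells of thickness $2\delta/L$ centered in $\Omega$. Hence $u$ satisfies (\ref{hyp:level}), and so does $\ell$. The algorithm receives the same answers from $f$, $u$ and $\ell$. It therefore returns the same interval for the three functions.
\end{proof}

We will often use the inequality
\begin{equation}\label{eq:parab}
|v+h|\le |v|+\Big\langle \frac{v}{|v|},h\Big\rangle+\frac{|h|^2}{2|v|},\qquad v\ne0,\ h\in\R^d,
\end{equation}
which is a rewriting of $2|v||v+h|\le|v|^2+|v+h|^2$. The favourable functions are the following ones.

\begin{defi}\label{def:ruled}
Let $m\in\N^*$ and let $K\subset\Omega$ be compact. A function $f$ satisfying (\ref{hyp:lip}) is \emph{$m$-ruled over $K$} if there are $s_0>0$, compact sets $P_\pm\subset\R^m$, and $C^2$ maps $\varphi_\pm$ from open neighbourhoods of $P_\pm$ into $\Omega$, such that the functions $f\circ\varphi_\pm$ are $C^2$ and every $x\in K$ lies on a segment $[z_-,z_+]$ with
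\[
z_\pm\in\varphi_\pm(P_\pm),\qquad |x-z_\pm|\ge s_0,\qquad f(z_+)-f(z_-)=L|z_+-z_-|.
\]
\end{defi}

\subsection{Algorithm and main result}
The algorithm below looks for the ends of these segments. We state it for $L=1$, which is obtained by dividing $f$ by $L$. Let $\Pi$ be the Euclidean projection onto $\Omega$. We extend $f$ to the $1$-Lipschitz function $f\circ\Pi$ on $\R^d$, so that a call at $y$ means a call at $\Pi y$. The envelopes $u$ and $\ell$ are updated after each call, and $(e_i)$ is the canonical basis.

\begin{algo}\label{algo}\quad\\
\textbf{Fix} $\varepsilon\in(0,\frac12]$, and let $K$ be the support of $\mu$. Call $f$ at one point of $K$.\\
\textbf{While} there is $x\in K$ with $u(x)-\ell(x)>\varepsilon$\\
\hspace*{1em} Call $f$ at $x$ and at $x+\varepsilon^2e_i$, $1\le i\le d$.\\
\hspace*{1em} \textbf{Set} $g=\varepsilon^{-2}\big(f(x+\varepsilon^2e_i)-f(x)\big)_{1\le i\le d}$.\\
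\hspace*{1em} \textbf{For} each of the two signs $\pm$\\
\hspace*{2em} \textbf{Set} $t=0$ and $t'=2\sqrt d$.\\
\hspace*{2em} \textbf{While} $t'-t>\varepsilon/16$\\
\hspace*{3em} \textbf{Set} $t''=(t+t')/2$ and call $f$ at $x\pm t''g$.\\
\hspace*{3em} \textbf{If} $\pm\big(f(x\pm t''g)-f(x)\big)\ge t''-\varepsilon/16$, \textbf{set} $t=t''$, \textbf{else set} $t'=t''$.\\
\textbf{End While}\\
\textbf{Return} $[q_\alpha(\ell,X),q_\alpha(u,X)]$.
\end{algo}

\begin{theorem}\label{th:upper}
Assume (\ref{hyp:lip}) with $L=1$. Let $\alpha\in(0,1)$ and let $\mu$ be any law on $\Omega$, with support $K$. Algorithm \ref{algo} stops and returns an interval of length at most $\varepsilon$ which contains $q_\alpha(f,X)$. If $f$ is $m$-ruled over $K$, there is a constant $C$, depending only on $f$, $K$ and $m$, such that:
\begin{enumerate}[label=\textbf{\Alph*.}]
\item For every $N\in\N^*$, there is a set $S$ of at most $N$ points with
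\[
w_\alpha(f,S)\le\sup_K\,(u-\ell)\le CN^{-2/m}.
\]
\item Algorithm \ref{algo} makes at most $C\varepsilon^{-m/2}\ln(1/\varepsilon)$ calls.
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm uses neither $m$ nor $s_0$ nor $\varphi_\pm$. One may alternate its calls with those of \cite[Algorithm 2.1]{GR}, and stop when either of them reaches the width $\varepsilon$. This keeps both Theorem \ref{th:upper} and the worst-case guarantee of \cite{GR}, at the cost of a factor $2$ in the number of calls.
\end{remark}

\subsection{Proof of convergence of the algorithm}
When $f$ is $m$-ruled, we fix for each $x\in K$ a segment as in Definition \ref{def:ruled}, and parameters $\xi_\pm(x)\in P_\pm$ of its ends. An error on these parameters has only a quadratic effect.

\begin{lem}\label{lem:quad}
Let $f$ be $m$-ruled over $K$, with $L=1$. There is $C_f>0$ such that, for all $x\in K$ and $\xi\in P_\pm$,
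\[
0\le |x-\varphi_\pm(\xi)|\mp\big(f(\varphi_\pm(\xi))-f(x)\big)\le C_f|\xi-\xi_\pm(x)|^2 .
\]
\end{lem}

\begin{proof}
By (\ref{hyp:lip}), the middle expression is nonnegative on the whole domain of $\varphi_\pm$. It vanishes at $\xi_\pm(x)$, because $f$ has slope $1$ along the segment. By compactness and the condition $|x-z_\pm|\ge s_0$, it is $C^2$ on a ball of fixed radius around $\xi_\pm(x)$, with a Hessian bounded uniformly in $x$. Its gradient vanishes at the center, so Taylor's formula gives the bound on this ball. Outside the ball, we use that the expression is at most $2\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We have $u-\ell\le2\dist(\cdot,S)$. The points $x$ selected by the outer loop are thus $\varepsilon/2$-separated, and the algorithm stops. At that time $u\le\ell+\varepsilon$ on $K$, so the first assertion follows from Lemma \ref{lem:env}.

For \textbf{A}, let $S$ consist of the images under $\varphi_\pm$ of $h$-nets of $P_\pm$. It has $\mathcal O(h^{-m})$ points, and Lemma \ref{lem:quad} gives $u-\ell\le2C_fh^2$ on $K$. Small values of $N$ are covered by enlarging $C$.

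For \textbf{B}, the separation above allows us to assume $\varepsilon\le s_0/(16d)$. Put $\varepsilon'=\varepsilon/16$. Consider a selected point $x$, its segment $[z_-,z_+]$, the unit vector $\nu$ pointing from $z_-$ to $z_+$, and $a=|x-z_-|$. Comparing $f(x+h)$ with $f(z_\pm)$ and using \eqref{eq:parab}, we get
\[
|f(x+h)-f(x)-\langle\nu,h\rangle|\le |h|^2/(2s_0),\qquad h\in\R^d.
\]
Hence $2\sqrt d\,|g-\nu|\le d\varepsilon^2/s_0\le\varepsilon'$. In the bisection with the sign $-$, every $t''\le a$ therefore passes the test. So the final value of $t$ satisfies $t\ge a-\varepsilon'$ and $f(x-tg)\le f(x)-t+\varepsilon'$. The point $x-tg$ has been called, and $\Pi$ does not increase its distance to $z_-$. It follows that
\[
u(z_-)\le f(x)-t+\varepsilon'+|t-a|+\varepsilon'=f(z_-)+2(a-t)_++2\varepsilon'\le f(z_-)+\varepsilon/4 .
\]
In the same way, $\ell(z_+)\ge f(z_+)-\varepsilon/4$.

Let $\tilde x$ be selected later. At that time, either $u(\tilde x)-f(\tilde x)>\varepsilon/2$ or $f(\tilde x)-\ell(\tilde x)>\varepsilon/2$. In the first case, Lemma \ref{lem:quad} gives
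\[
\varepsilon/2<u(z_-)+|\tilde x-z_-|-f(\tilde x)\le\varepsilon/4+C_f|\xi_-(x)-\xi_-(\tilde x)|^2 .
\]
The points of the first kind thus have $\sqrt{\varepsilon/(4C_f)}$-separated parameters in $P_-$, and there are $\mathcal O(\varepsilon^{-m/2})$ of them. The same holds for the second kind. Each selected point costs $\mathcal O(\ln(1/\varepsilon))$ calls.
\end{proof}

\section{Optimality}\label{sec:opt}

We now show that no function, ruled or not, does better than Theorem \ref{th:upper} \textbf{A} with $m=k$.

\subsection{Main result}

\begin{theorem}\label{th:lower}
Let $d\ge2$ and $\beta\in(0,\frac12]$, and assume (\ref{hyp:law}). There is $c>0$, depending only on $d$, $\mu$ and $\beta$, with the following property. For every $f$ satisfying (\ref{hyp:lip}), every $\alpha\in[\beta,1-\beta]$ and every nonempty set $S\subset\Omega$ of at most $N$ points,
\[
w_\alpha(f,S)\ge c\,L\,N^{-2/\lfloor d/2\rfloor}.
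\]
\end{theorem}

\begin{remark}
By Lemma \ref{lem:env}, this bounds from below the interval returned by any valid algorithm on any input. It applies even if the points are chosen with full knowledge of $f$. The Euclidean norm is essential. For the supremum norm, used in \cite{BCGM}, finitely many calls on two opposite faces of $\Omega$ determine exactly the median of $f(x)=x_1$ under the uniform law, with $L=1$.
\end{remark}

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{th:lower}, and for a possibly smaller $c>0$,
\[
\mathbb E[u(X)]-\mathbb E[\ell(X)]\ge cLN^{-2/k}.
\]
Moreover, if $\PP(f(X)>T)\in[\beta,1-\beta]$, then $\PP(u(X)>T)-\PP(\ell(X)>T)\ge cN^{-2/k}$.
\end{cor}

\subsection{Overlaps and holes}\label{sec:holes}
In this subsection $L=1$, the set $S$ has at most $N$ points, and $C,c$ denote positive constants that depend only on $d$. For $\tau\in(0,1]$, we define
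\[
\Gamma_\tau:=\{x\in\Omega,\ \ell(x)\ge0,\ u(x)\le\tau\},\qquad Z_\tau:=\{x\in\R^d,\ \ell(x)<0,\ u(x)>\tau\}.
\]
The sets $\{u\le\tau\}$ and $\{\ell\ge0\}$ are unions of balls centered in $S$. The set $\Gamma_\tau$ is their overlap in $\Omega$, and $Z_\tau$ is what they leave uncovered. The core of the proof is the following statement: outside a set whose volume is controlled by $N$, every piece of overlap lies next to a much larger hole.

\begin{prop}\label{prop:key}
There is $C_0=C_0(d)\ge1$, and for every $\Lambda\ge1$ there is $C_\Lambda=C_\Lambda(d)$, such that the following holds. For every $\tau\in(0,1]$ there is a Borel set $E\subset\Gamma_\tau$ with
\[
\lambda(E)\le C_\Lambda N\tau^{1+k/2},
\]
such that each $x\in\Gamma_\tau\setminus E$ has a radius $\rho\in(0,C_\Lambda\sqrt\tau]$ for which
\begin{align}
\lambda(\Gamma_\tau\cap B(x,20\rho))&\le C_0\,\tau\rho^{d-1},\label{eq:overlap}\\
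\lambda(Z_\tau\cap B(x,2\rho))&\ge\Lambda\,\tau\rho^{d-1}.\label{eq:hole}
\end{align}
\end{prop}

We begin by choosing the radius. Let $\gamma\in(0,1)$ be a small constant depending only on $d$. It has to satisfy finitely many smallness conditions below, and the constants $C,c$ do not depend on it. Set
\[
A:=\sqrt{\Lambda/\gamma},\qquad\theta:=\gamma/A^2,\qquad r_0:=A^2\tau/\theta^2 .
\]
The \emph{scales} are the numbers $r=2^jr_0$, $j\in\N$. To each of them we attach $\rho_r:=A\sqrt{\tau r}$, so that
\begin{equation}\label{eq:scales}
\rho_r^2/r=A^2\tau\ge\tau,\qquad \rho_r/r\le\theta\le\gamma .
\end{equation}

We say that $z\in S$ is \emph{upper active} at $y$ if $u(y)=f(z)+|y-z|$, and \emph{lower active} at $y$ if $\ell(y)=f(z)-|y-z|$. A scale $r$ is \emph{admissible} at $x\in\Gamma_\tau$ if every $z\in S$ which is upper or lower active somewhere in $B(x,20\rho_r)$ satisfies $|x-z|\ge r$. Admissible scales are at most $\sqrt d$. We call $x$ \emph{regular} if $r_0$ is admissible at $x$.

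For a regular point $x$, let $r=r(x)$ be the largest admissible scale, and let $\rho=\rho_r$. Let $a$ be the smallest distance from $x$ to a point of $S$ which is upper active somewhere in $B(x,30\rho)$. Define $b$ in the same way with lower active points, and put
\[
\bar a:=\max(a,r),\qquad\bar b:=\max(b,r).
\]
These are Borel functions of $x$, since the set where a given $z$ is active is closed. The scale $2r$ is not admissible and $20\rho_{2r}<30\rho$, so
\begin{equation}\label{eq:min}
\min(\bar a,\bar b)<2r .
\end{equation}
Replacing $f$ by $\tau-f$ replaces $(u,\ell)$ by $(\tau-\ell,\tau-u)$. This preserves $\Gamma_\tau$, $Z_\tau$ and $r$, and exchanges $a$ and $b$. We refer to this as the symmetry of the problem.

The first lemma says that both envelopes are nearly affine around a regular point.

\begin{lem}\label{lem:flat}
For each regular point $x$ there is a unit vector $\nu$ with the following properties.
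\begin{enumerate}[label=\textbf{\Alph*.}]
\item For $g\in\{u,\ell\}$ and $h\in\R^d$, we have $|g(x+h)-\langle\nu,h\rangle|\le\tau+2|h|^2/r$.
\item If $z$ is upper active somewhere in $B(x,30\rho)$, then $\big|z-(x-|x-z|\nu)\big|\le C\rho\,(1+|x-z|/r)$.
\item Almost everywhere in $B(x,20\rho)$, the gradients $\nabla u$ and $\nabla\ell$ are unit vectors within $C\rho/r$ of $\nu$. In particular, $\partial_\nu u$ and $\partial_\nu\ell$ belong to $[1-C\rho^2/r^2,1]$.
\end{enumerate}
Moreover, \eqref{eq:overlap} holds.
\end{lem}

\begin{proof}
If $z\neq y$ is upper active at $y$ and $e=(y-z)/|y-z|$, then \eqref{eq:parab} gives
\begin{equation}\label{eq:upper}
u(y+h)\le u(y)+\langle e,h\rangle+\frac{|h|^2}{2|y-z|},\qquad h\in\R^d .
\end{equation}
A symmetric lower bound holds for $\ell$. We apply both at $y=x$, where $0\le\ell(x)\le u(x)\le\tau$. This gives unit vectors $\nu,\nu'$ such that
\[
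\langle\nu',h\rangle-\frac{|h|^2}{2r}\le\ell(x+h)\le u(x+h)\le\tau+\langle\nu,h\rangle+\frac{|h|^2}{2r},\qquad h\in\R^d.
\]
Comparing the two extreme terms at $-h$ yields $\langle\nu-\nu',h\rangle\le\tau+|h|^2/r$, and \textbf{A} follows.

Now let $z$ be upper active at $y\in B(x,30\rho)$. If $z=y$, then \textbf{B} is trivial. Otherwise, we combine \eqref{eq:upper} with \textbf{A} at the points $y$ and $y+h$. Using \eqref{eq:scales}, we find
\[
\langle\nu-e,h\rangle\le C\frac{\rho^2}{r}+4|h|^2\Big(\frac1r+\frac1{|y-z|}\Big),\qquad h\in\R^d .
\]
Optimizing in $h$ gives
\begin{equation}\label{eq:angle}
|\nu-e|^2\le C\frac{\rho^2}{r}\Big(\frac1r+\frac1{|y-z|}\Big).
\end{equation}
Hence $|y-z|\,|\nu-e|\le C\rho(1+|y-z|/r)$. Since $z=y-|y-z|e$ and $|y-x|\le30\rho$, this proves \textbf{B}.

If $y\in B(x,20\rho)$, admissibility gives $|y-z|\ge r-20\rho\ge r/2$. If $u$ is differentiable at $y$, then $\nabla u(y)=e$ by \eqref{eq:upper}. So \textbf{C} follows for $u$ from \eqref{eq:angle} and the identity $\langle e,\nu\rangle=1-|e-\nu|^2/2$. The same argument applies to $\ell$.

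Finally, $\partial_\nu u\ge1/2$ almost everywhere in $B(x,20\rho)$, and $\Gamma_\tau\subset\{0\le u\le\tau\}$. Almost every chord of this ball parallel to $\nu$ thus meets $\Gamma_\tau$ in length at most $2\tau$. This proves \eqref{eq:overlap}.
\end{proof}

We call a regular point \emph{tight} if \eqref{eq:hole} fails. It remains to bound the volume of the set of tight points.

Fix an even smooth probability density $\chi$ supported in $B(0,1)$. Put $\chi_\rho=\rho^{-d}\chi(\cdot/\rho)$, $u_\rho=u*\chi_\rho$ and $\ell_\rho=\ell*\chi_\rho$. At a regular point $x$, Lemma \ref{lem:flat} gives, for $g\in\{u_\rho,\ell_\rho\}$,
\begin{equation}\label{eq:first}
|g(x)|\le3A^2\tau,\qquad|\nabla g(x)-\nu|\le C\rho/r,\qquad1-\rho/r\le|\nabla g(x)|\le1 .
\end{equation}
A point $z$ which is upper active at $y\in B(x,\rho)$ satisfies $|y-z|\ge\bar a-\rho$. Averaging \eqref{eq:upper} in $y$, we obtain the global inequality
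\begin{equation}\label{eq:global}
u_\rho(x+h)\le u_\rho(x)+\langle\nabla u_\rho(x),h\rangle+\frac{|h|^2}{2(\bar a-\rho)},\qquad h\in\R^d .
\end{equation}
By symmetry, the same holds for $-\ell_\rho$, with $\bar b$ in place of $\bar a$.

The \emph{curvatures} of a smooth function $g$ at $x$ are the $d-1$ eigenvalues of the quadratic form $D^2g(x)/|\nabla g(x)|$ restricted to $\nabla g(x)^\perp$. They are the principal curvatures of the level set of $g$ through $x$. We say that $x$ is of \emph{upper type} if at least $k$ of the curvatures $\kappa$ of $u_\rho$ at $x$, counted with multiplicity, satisfy
\begin{equation}\label{eq:type}
1-t\kappa\ge\frac18\Big(1+\frac tr\Big)\qquad\text{for all }t\in[0,\bar a].
\end{equation}
\emph{Lower type} is defined in the same way with $-\ell_\rho$ and $\bar b$. The next lemma is where the value of $k$ comes from.

\begin{lem}\label{lem:type}
Every tight point is of upper type or of lower type.
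\end{lem}

\begin{proof}
Let $x$ be tight. Consider the cylinder
\[
Q:=\{x+y+t\nu,\ y\perp\nu,\ |y|\le\rho,\ |t|\le\rho\},\qquad B(x,\rho)\subset Q\subset B(x,2\rho).
\]
By Lemma \ref{lem:flat} \textbf{A} and \eqref{eq:scales}, both envelopes are within $5\theta\rho$ of $t$ on $Q$, and $\tau\le\theta\rho$. They are therefore negative at $t=-\rho$ and larger than $\tau$ at $t=\rho$. For almost every $y$, they are strictly increasing in $t$ by Lemma \ref{lem:flat} \textbf{C}. Let $t_1$ be the height at which $u=\tau$, and $t_2$ the height at which $\ell=0$. The segment indexed by $y$ meets $Z_\tau$ in length $\zeta(y)=(t_2-t_1)_+$.

At height $t_2$ we have $u-\ell\le\tau+\zeta(y)$. Along the segment, $u-\ell$ varies by at most $C\rho^3/r^2\le CA^2\theta\tau=C\gamma\tau\le\tau$. Hence $0\le u-\ell\le2\tau+\zeta(y)$ on the whole segment. Since $x$ is tight, $\int\zeta(y)\,dy\le\Lambda\tau\rho^{d-1}$, and so $\int_Q(u-\ell)\le C\Lambda\tau\rho^d$. As $\|D^2\chi_\rho\|\le C\rho^{-d-2}$, we conclude that
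\[
\|D^2u_\rho(x)-D^2\ell_\rho(x)\|\le C\Lambda\tau/\rho^2=C\gamma/r .
\]

By \eqref{eq:global}, the eigenvalues of $D^2u_\rho(x)$ are at most $2/r$, and those of $D^2\ell_\rho(x)$ are at least $-2/r$. Both Hessians thus have norm at most $3/r$. By \eqref{eq:first}, a rotation within $C\gamma$ of the identity maps $\nabla u_\rho(x)^\perp$ onto $\nabla\ell_\rho(x)^\perp$. Let $\kappa_1\le\dots\le\kappa_{d-1}$ and $\kappa'_1\le\dots\le\kappa'_{d-1}$ be the curvatures of $u_\rho$ and $\ell_\rho$ at $x$. The min--max formula for eigenvalues gives
\[
|\kappa_j-\kappa_j'|\le C\gamma/r\le1/(8r),\qquad 1\le j\le d-1.
\]

By \eqref{eq:min} and symmetry, we may assume $\bar b<2r$. If $\kappa_k\le-1/(8r)$, then $\kappa_1,\dots,\kappa_k$ satisfy \eqref{eq:type}, and $x$ is of upper type. Otherwise, $-\kappa'_j\le1/(4r)$ for $k\le j\le d-1$, that is, for $d-k\ge k$ indices. For these indices and $t\in[0,\bar b]$, we have $1+t\kappa'_j\ge\frac12\ge\frac18(1+t/r)$. The curvatures of $-\ell_\rho$ are the numbers $-\kappa_j'$, so $x$ is of lower type.
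\end{proof}

We now count the calls. We push the tight points along the normals until they come close to $S$, and we compare volumes.

\begin{lem}\label{lem:count}
Let $r\le s\le\sqrt d$ be two scales. Let $E_{r,s}$ be the set of tight points of upper type with $r(x)=r$ and $s\le\bar a<2s$. Then
\[
\lambda(E_{r,s})\le CA^2N\tau\rho_r^{\,k}.
\]
\end{lem}

\begin{proof}
Write $\rho=\rho_r$ and $\sigma=\rho s/r$, so that $\rho\le\sigma\le\theta s$. Fix $v\in\R$ and let $\Sigma=E_{r,s}\cap\{u_\rho=v\}$. This is a Borel subset of the smooth hypersurface $\{u_\rho=v,\ \nabla u_\rho\ne0\}$, whose unit normal is $\mathbf n=\nabla u_\rho/|\nabla u_\rho|$. For $x\in\Sigma$, put $R(x)=(\bar a-\rho)|\nabla u_\rho(x)|$. By \eqref{eq:first},
\[
\bar a-3\sigma\le R(x)<2s .
\]
Inequality \eqref{eq:global} shows that all the curvatures $\kappa_j$ of $u_\rho$ at $x$ are at most $1/R(x)$. It also shows that $u_\rho<v$ in the open ball with center $x-R(x)\mathbf n(x)$ and radius $R(x)$. Hence, for $0<t<R(x)$, the point $x$ is the unique point of $\{u_\rho=v\}$ nearest to
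\[
\Psi(x,t):=x-t\,\mathbf n(x).
\]
The map $\Psi$ is therefore injective on $\{(x,t),\ x\in\Sigma,\ 0<t<R(x)\}$.

We restrict $t$ to the interval $T(x)=(t_0,t_0+\sigma)$, where $t_0=(a-5\sigma)_+$. For $\theta\le1/10$ and $t\in T(x)$, we have
\begin{equation}\label{eq:window}
t\le\bar a-4\sigma\le R(x)-\sigma,\qquad|t-a|\le5\sigma,\qquad1+\frac tr\ge\frac s{2r}.
\end{equation}
For the last inequality, note that $t\ge s-5\sigma\ge s/2$ if $a\ge r$, while $s=r$ if $a<r$.

The Jacobian of $\Psi$ is $\prod_j(1-t\kappa_j)$. By \eqref{eq:window}, each factor is at least $1-t/R(x)\ge\sigma/(2s)$. By \eqref{eq:type} and \eqref{eq:window}, $k$ of the factors are at least $s/(16r)=\sigma/(16\rho)$. Since $s\le\sqrt d$,
\[
\prod_{j=1}^{d-1}(1-t\kappa_j)\ge\Big(\frac{\sigma}{16\rho}\Big)^k\Big(\frac{\sigma}{2s}\Big)^{d-1-k}\ge c\,\sigma^{d-1}\rho^{-k}.
\]

Let $z\in S$ realize the distance $a$. By Lemma \ref{lem:flat} \textbf{B}, \eqref{eq:first} and \eqref{eq:window},
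\[
|\Psi(x,t)-z|\le|t-a|+a|\mathbf n(x)-\nu|+|x-a\nu-z|\le C\sigma .
\]
The image of $\{(x,t),\ x\in\Sigma,\ t\in T(x)\}$ is thus covered by $N$ balls of radius $C\sigma$. Let $\HH$ denote the Hausdorff measure. The area formula \cite{EG} gives
\[
\HH(\Sigma)\cdot\sigma\cdot c\,\sigma^{d-1}\rho^{-k}\le CN\sigma^d,
\]
that is, $\HH(\Sigma)\le CN\rho^k$. On $E_{r,s}$ we have $|u_\rho|\le3A^2\tau$ and $|\nabla u_\rho|\ge1/2$ by \eqref{eq:first}. We conclude by integrating in $v$ with the coarea formula \cite{EG}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let $E$ consist of the points of $\Gamma_\tau$ which are tight or not regular. Every other point of $\Gamma_\tau$ satisfies \eqref{eq:overlap} and \eqref{eq:hole}, with $\rho\le Ad^{1/4}\sqrt\tau$.

A point which is not regular is within $r_0$ of $S$. These points have volume at most $CNr_0^d\le C_\Lambda N\tau^{1+k/2}$, because $\tau\le1$ and $d\ge1+k/2$. By Lemmas \ref{lem:type} and \ref{lem:count} and by symmetry, the tight points have volume at most
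\[
CA^{2+k}N\tau^{1+k/2}\sum_{r\le\sqrt d}r^{k/2}\Big(1+\log_2\frac{\sqrt d}{r}\Big).
\]
The sum runs over the scales, and it is bounded in terms of $d$ because $k\ge1$.
\end{proof}

\subsection{Proof of the lower bound}
We use the isoperimetric inequality for convex bodies in the following form (see \cite{LS}). If a convex body $G$ is partitioned into measurable sets $G_1,G_2,G_3$, then
\begin{equation}\label{eq:iso}
\lambda(G_3)\ge\frac{\dist(G_1,G_2)}{\operatorname{diam}(G)}\min\big(\lambda(G_1),\lambda(G_2)\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Dividing $f$ by $L$ and adding a constant, we may assume that $L=1$ and $q_\alpha(\ell,X)=0$.

\emph{Step 1: a covering argument.} We apply Proposition \ref{prop:key} with $\Lambda=2C_0p_+/p_-$. Let $G\subset K$ be a Borel set and let $\tau\in(0,1]$. By the Vitali covering lemma \cite{EG}, there are countably many points $x_j\in(\Gamma_\tau\cap G)\setminus E$, with radii $\rho_j$, such that the balls $B(x_j,4\rho_j)$ are disjoint and the balls $B(x_j,20\rho_j)$ cover $(\Gamma_\tau\cap G)\setminus E$. By \eqref{eq:overlap},
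\[
\mu(\Gamma_\tau\cap G)\le p_+\lambda(E)+\sum_jp_+C_0\tau\rho_j^{d-1}.
\]
If $B(x_j,2\rho_j)\subset K$, then \eqref{eq:hole} bounds the $j$-th term by $\frac12\mu(Z_\tau\cap B(x_j,2\rho_j))$.

Otherwise, $B(x_j,4\rho_j)$ contains a ball of radius $2\rho_j$ centered on $\partial K$. The boundary $\partial K$ is compact and is locally a Lipschitz graph, and $\rho_j\le C_\Lambda$. So $\HH(\partial K\cap B(x_j,4\rho_j))$ is at least a constant times $\rho_j^{d-1}$. The sum of $\rho_j^{d-1}$ over these indices is therefore bounded.

We have found $C_1$, depending only on $d$ and $\mu$, such that
\begin{equation}\label{eq:cover}
\mu(\Gamma_\tau\cap G)\le\tfrac12\mu(Z_\tau)+C_1N\tau^{1+k/2}+C_1\tau .
\end{equation}
The last term can be dropped when $\dist(G,\partial K)>2C_\Lambda\sqrt\tau$.

\emph{Step 2: the holes and the overlap are small.} Fix a convex body $G$ in the interior of $K$ with $\mu(G)\ge1-\beta/2$. Fix $D\ge2$ such that
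\begin{equation}\label{eq:D}
\frac{p_-}{p_+}\,\frac{(D-1)\beta}{4\sqrt d}>7C_1 .
\end{equation}
Then fix $\eta>0$ so small that
\[
D\eta\le1,\qquad D^{1+k/2}\eta^{k/2}\le1,\qquad 3C_1\eta\le\beta/4,\qquad2C_\Lambda\sqrt{D\eta}<\dist(G,\partial K).
\]
Put $w=\eta N^{-2/k}$, and suppose for contradiction that $q_\alpha(u,X)\le w$.

We have $\mu(u\le w)\ge\alpha$ and $\mu(\ell\ge0)\ge1-\alpha$. By inclusion--exclusion,
\begin{equation}\label{eq:balance}
\mu(Z_w)\le\mu(\Gamma_w).
\end{equation}
Inequality \eqref{eq:cover}, applied to the set $K$ with $\tau=w$, gives $\mu(\Gamma_w)\le\frac12\mu(Z_w)+2C_1w$. Together with \eqref{eq:balance}, this proves the first of the bounds
\begin{equation}\label{eq:small}
\mu(Z_w)\le4C_1w,\qquad\mu(\Gamma_{Dw}\cap G)\le3C_1w .
\end{equation}
The second one follows from \eqref{eq:cover}, applied to $G$ with $\tau=Dw$ and without its last term, since $Z_{Dw}\subset Z_w$.

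\emph{Step 3: isoperimetry.} We split $G$ into
\[
G_1=G\cap\{u\le w\},\qquad G_2=G\cap\{u>Dw\},\qquad G_3=G\cap\{w<u\le Dw\}.
\]
We have $\mu(G_1)\ge\beta/2$. The set $G_2$ contains $(G\cap\{\ell\ge0\})\setminus\Gamma_{Dw}$, so $\mu(G_2)\ge\beta/2-3C_1w\ge\beta/4$. Since $u$ is $1$-Lipschitz, $\dist(G_1,G_2)\ge(D-1)w$. By \eqref{eq:iso} and \eqref{eq:D}, we get $\mu(G_3)>7C_1w$.

On the other hand, $G_3\subset Z_w\cup(\Gamma_{Dw}\cap G)$, so \eqref{eq:small} gives $\mu(G_3)\le7C_1w$. This contradiction proves the theorem with $c=\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first bound follows from $\mathbb E[u(X)]-\mathbb E[\ell(X)]=\int_0^1w_\alpha(f,S)\,d\alpha$ and Theorem \ref{th:lower} with $\beta=1/4$.

For the second one, put $\alpha=\mu(f\le T)$ and $\Delta=\mu(\ell\le T)-\mu(u\le T)$. We may assume $\Delta\le\beta/2$. Suppose that $q_\alpha(u,X)>T$. The disjoint sets $\{u\le T\}$ and $\{u\ge q_\alpha(u,X)\}$ have probabilities at least $\alpha-\Delta$ and $1-\alpha$. The rest of $K$ thus has probability at most $\Delta$. By \eqref{eq:iso}, $q_\alpha(u,X)-T\le C'L\Delta$, with $C'$ depending only on $d$, $\mu$ and $\beta$. In the same way, $T-q_\alpha(\ell,X)\le C'L\Delta$. Hence $w_\alpha(f,S)\le2C'L\Delta$, and Theorem \ref{th:lower} applies.
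\end{proof}

\begin{remark}\label{rem:slack}
Under (\ref{hyp:law}), the exponent of \cite{GR} can only be improved when $L$ is the exact Lipschitz constant. The argument is of the same kind as those of \cite{BCG,Zhao}. Let $L=1$ and suppose that $f$ is $\vartheta$-Lipschitz with $\vartheta<1$. If $z$ and $z'$ are upper and lower active at $x\in\Gamma_\tau$, then $|x-z|+|x-z'|\le\vartheta|z-z'|+\tau$. So $|x-z|\le\tau/(1-\vartheta)$, and $\lambda(\Gamma_\tau)\le CN\tau^d(1-\vartheta)^{-d}$.

Take now $w=\eta(1-\vartheta)^{d/(d-1)}N^{-1/(d-1)}$ with $\eta$ small. If $w_\alpha(f,S)\le w$, this estimate and \eqref{eq:balance} give \eqref{eq:small}, and Step 3 gives a contradiction. Hence $w_\alpha(f,S)>w$.
\end{remark}

\section{Illustration}\label{sec:ill}

We end with two explicit examples. The first one shows that the exponent in Theorem \ref{th:lower} and Corollary \ref{cor} cannot be improved in any dimension.

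\subsection{The distance to a sphere}
Write $x=(x',x'')\in\R^{d-k}\times\R^k$, let $s_0=1/(4\sqrt d)$, and define
\[
f_*(x):=\sqrt{(1-|x'|)^2+|x''|^2},\qquad K_*:=[s_0,2s_0]^d .
\]
The function $f_*$ is the distance to the unit sphere of $\R^{d-k}\times\{0\}$. For $d=3$, its level sets are pieces of tori of revolution.

\begin{prop}\label{prop:example}
The function $f_*$ satisfies (\ref{hyp:lip}) with $L=1$, satisfies (\ref{hyp:level}), and is $k$-ruled over $K_*$. Consequently, there is $C=C(d)$ such that the following holds for every law supported in $K_*$ and every $\alpha\in(0,1)$. For each $N\in\N^*$, some set $S\subset\Omega$ of at most $N$ points satisfies
\[
w_\alpha(f_*,S)\le CN^{-2/\lfloor d/2\rfloor},
\]
and Algorithm \ref{algo} reaches the width $\varepsilon$ with at most $C\varepsilon^{-k/2}\ln(1/\varepsilon)$ calls.
\end{prop}

\begin{proof}
A distance function is $1$-Lipschitz. The image of the Lebesgue measure on $\Omega$ under $x\mapsto(|x'|,|x''|)$ has a bounded density and a bounded support. In these coordinates, $\{|f_*-t|\le\delta\}$ is contained in an annulus of thickness $2\delta$. Hence $\lambda(x\in\Omega,\ |f_*(x)-t|\le\delta)\le C\delta$ for every $t$, which gives (\ref{hyp:level}).

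For $x\in K_*$ we have $s_0\le|x'|\le1/2$. Put
\[
z_-=\Big(\frac{x'}{|x'|},0\Big),\qquad z_+=\Big(0,\frac{x''}{1-|x'|}\Big).
\]
Then $x=|x'|z_-+(1-|x'|)z_+$ and $|x-z_\pm|\ge s_0$. Moreover,
\[
f_*(z_+)-f_*(z_-)=\sqrt{1+|z_+|^2}=|z_+-z_-|.
\]

We parametrize $z_+$ by $\varphi_+(\xi)=(0,\xi)$ on $(0,1)^k$, with $P_+=[s_0,4s_0]^k$. For $\xi\in(0,\infty)^k$, we let $\varphi_-(\xi)$ be the unit vector in the direction of $(1,\xi_1,\dots,\xi_{d-k-1},0,\dots,0)$, and we take $P_-=[\frac12,2]^k$. This makes sense because $d-k-1\le k$. Both maps are smooth with values in $\Omega$, and $z_\pm\in\varphi_\pm(P_\pm)$. The functions $f_*\circ\varphi_-=0$ and $f_*\circ\varphi_+=\sqrt{1+|\xi|^2}$ are smooth. So $f_*$ is $k$-ruled over $K_*$, and over each compact subset of $K_*$ with the same data. Theorem \ref{th:upper} gives the two bounds, with constants that depend only on these data.
\end{proof}

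When $X$ is uniform on $K_*$, assumption (\ref{hyp:law}) holds, so the optimal width for $f_*$ is exactly of order $N^{-2/k}$. The bound $u-\ell\le CN^{-2/k}$ on $K_*$, together with the volume estimate in the proof, shows that both parts of Corollary \ref{cor} are sharp as well.

On the same example, the interval of \cite[Algorithm 2.1]{GR} has width of order $N^{-1/(d-1)}$. Indeed, its width at depth $j$ is $\sqrt d\,3^{-j}$. It never discards a cube which meets $\{f_*=q_\alpha(f_*,X)\}$, and the number of these cubes is of order $3^{j(d-1)}$. The two exponents compare as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccccccc}
d&2&3&4&5&6&7&8&9&10\\\hline
\text{worst case: }1/(d-1)&1&\frac12&\frac13&\frac14&\frac15&\frac16&\frac17&\frac18&\frac19\\
\text{best case: }2/\lfloor d/2\rfloor&2&2&1&1&\frac23&\frac23&\frac12&\frac12&\frac25
\end{array}
\]
In particular, guaranteed intervals can shrink faster than the Monte Carlo rate $N^{-1/2}$ up to dimension $7$. Under (\ref{hyp:law}) and from dimension $10$ on, they shrink more slowly for every Lipschitz function.

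\subsection{The uniform law on the cube}
Let $X$ be uniform on $\Omega$, and let $f(x)=x_1$ with $L=1$. Take $S=\{0,1\}\times S'$, where $S'$ is a grid of $[0,1]^{d-1}$ with covering radius $h$, so that $N=\mathcal O(h^{1-d})$. On $\Omega$ we have
\[
u(x)\le\sqrt{x_1^2+h^2},\qquad\ell(x)\ge1-\sqrt{(1-x_1)^2+h^2}.
\]
Both bounds are increasing in $x_1$, and therefore
\[
w_\alpha(f,S)\le\frac{h^2}{2\alpha(1-\alpha)}=\mathcal O\big(N^{-2/(d-1)}\big).
\]
The lower bound of \cite{GR} starts from this same function. There is no conflict, because the perturbation used there has a Lipschitz constant larger than $1$.

For $d=2$, this example matches Theorem \ref{th:lower}, so the best-case rate for the uniform law on the square is exactly $N^{-2}$. For $d\ge3$, Proposition \ref{prop:example} relies on calls to $f$ outside the support of $X$. For the uniform law on the whole cube, we have only shown that the best-case exponent lies between $2/(d-1)$ and $2/\lfloor d/2\rfloor$, and we do not know its value. We also do not know whether the logarithm in Theorem \ref{th:upper} \textbf{B} can be removed.

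\begin{thebibliography}{99}

\bibitem{BCG}
F.~Bachoc, T.~Cesari, and S.~Gerchinovitz.
\newblock Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates.
\newblock {\em Advances in Neural Information Processing Systems}, 34, 2021. arXiv:2102.01977.

\bibitem{BCGM}
L.~Bernard, A.~Cohen, A.~Guyader, and F.~Malrieu.
\newblock Recursive estimation of a failure probability for a Lipschitz function.
\newblock {\em The SMAI Journal of Computational Mathematics}, 8:75--97, 2022.

\bibitem{CR}
T.~E. Cecil and P.~J. Ryan.
\newblock {\em Geometry of Hypersurfaces}.
\newblock Springer, 2015.

\bibitem{CDPW}
A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
\newblock Finding the minimum of a function.
\newblock {\em Methods and Applications of Analysis}, 20(4):365--382, 2014.

\bibitem{EGa}
L.~C. Evans and W.~Gangbo.
\newblock Differential equations methods for the Monge--Kantorovich mass transfer problem.
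\newblock {\em Memoirs of the American Mathematical Society}, 137(653), 1999.

\bibitem{EG}
L.~C. Evans and R.~F. Gariepy.
\newblock {\em Measure Theory and Fine Properties of Functions}, revised edition.
\newblock CRC Press, 2015.

\bibitem{GR}
Y.~Gu and C.~Rey.
\newblock Deterministic computation of quantiles in a Lipschitz framework.
\newblock arXiv:2405.10638, 2024.

\bibitem{HK}
E.~Heintze and H.~Karcher.
\newblock A general comparison theorem with applications to volume estimates for submanifolds.
\newblock {\em Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 11(4):451--470, 1978.

\bibitem{LS}
L.~Lov\'asz and M.~Simonovits.
\newblock Random walks in a convex body and an improved volume algorithm.
\newblock {\em Random Structures and Algorithms}, 4(4):359--412, 1993.

\bibitem{McS}
E.~J. McShane.
\newblock Extension of range of functions.
\newblock {\em Bulletin of the American Mathematical Society}, 40:837--842, 1934.

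\bibitem{Suk}
A.~G. Sukharev.
\newblock {\em Minimax Models in the Theory of Numerical Methods}.
\newblock Kluwer, 1992.

\bibitem{Zhao}
R.~Zhao.
\newblock The instance-dependent price of certified Lipschitz optimization.
\newblock arXiv:2612.00986, 2026.

\end{thebibliography}

\end{document}
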